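\documentclass[11pt, a4paper, reqno]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Ei}{\mathcal{E}_{\circ}}
\newcommand{\out}{_{\mathrm{out}}}
\newcommand{\In}{_{\mathrm{in}}}
\newcommand{\lmax}{\ell_{\max}}
\newcommand{\lmin}{\ell_{\min}}
\DeclareMathOperator{\pw}{pw}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\dist}{dist}

\title[A nodal observer with movable measurement points]{Finite-time synchronization of a nodal observer for the wave equation with movable measurement points}
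\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a nodal observer for the wave equation on a network with known boundary data and ask how many interior measurement devices are needed if they may change their position. Without friction, a single rapidly switched device makes the observer exact after a finite time, for every network and all edge lengths. With $k$ devices, any measuring period longer than $L/(kc)$ suffices, where $L$ is the total length of the inner edges and $c$ is the wave speed. This threshold is sharp if no node has equally many inner and boundary edges. The answer changes if the devices are mounted and dismounted one at a time and the observer has to become exact for all sufficiently long waiting times. For simple graphs with rationally independent inner edge lengths, the minimal number of devices is then one plus the pathwidth of the line graph of the inner edges. For exponential synchronization one slowly moved device is enough, uniformly for bounded linear friction.
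\end{abstract}

\maketitle

\section{Introduction}
This paper is concerned with state estimation for the wave equation on a network, which is a simple model for pressure waves in gas pipelines. A nodal observer, as in \cite{GGK}, is a copy of the model into which measured values are inserted at finitely many points. Giesselmann and Kunkel \cite{GK} determined how many such points are needed in addition to the boundary nodes. In the absence of friction, the observer converges exponentially to the true state if every cycle contains a measurement point, whereas a cycle without one carries an error that never decays. They also gave a tree on which the observer does not become exact in finite time.

Both obstructions rely on the measurement points staying where they are. We therefore ask how many measurements are needed \emph{at the same time} if their positions may change. This covers portable devices that are carried from pipe to pipe, as well as a large set of sensors of which only a few can be read simultaneously. The observer remains that of \cite{GK}, and the positions are prescribed in advance. The difficulty is that a pipe which has been cleared of errors is filled again by its neighbours once the device has left.

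We first recall results for fixed positions. In \cite{PR}, systems of conservation laws on trees are stabilized in finite time by feedback acting on every edge. In \cite{APR} the same is achieved for trees of strings with transparent ends by a tuned damper at every inner node, and it is shown that the transparent ends alone do not suffice for a tree with two inner nodes. Exact controllability on graphs with cycles is established in \cite{AZ} with boundary and interior controls, and a geometric condition for distributed controls is given in \cite{ADJL}.

Time-dependent positions have been studied on a single domain, see \cite{Kh,Ca} for moving point controls and \cite{AAL} for observation that alternates between the ends of a string. On networks, \cite{GS} treats switching boundary feedback on a star, and \cite{CMS} treats intermittently damped transport on circles that meet in one point. The switching results of these two papers concern exponential decay. We are not aware of a result on finite-time decay for general networks in which the number of simultaneously active points is independent of the network.

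The main results of this paper are the following. Here $L$ is the total length of the inner edges, $c$ is the wave speed, and nodes of degree two have been removed.
\begin{itemize}
\item \emph{Rapid switching, no friction.} One device suffices for finite-time synchronization on every network. For $k$ devices and any $T>L/(kc)$, the interior measurements can be confined to a period of length $T$ (Theorem~\ref{thm:fast}). If no node has equally many inner and boundary edges, this is impossible for $T<L/(kc)$ (Theorem~\ref{thm:lower}).
\item \emph{Slow relocation, no friction.} Let the graph be simple and the lengths of the inner edges rationally independent. A sequence of placements, changed by one device at a time, makes the observer exact for all sufficiently long waiting times if and only if it wins the node search game on the line graph $\Lambda$ of the inner edges. Hence the minimal number of devices is $\pw(\Lambda)+1$, where $\pw$ is the pathwidth (Theorem~\ref{thm:slow}).
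\item \emph{Exponential synchronization.} One device that periodically rests in every cycle for the time $2L/c$ gives exponential synchronization, uniformly for bounded linear friction (Theorem~\ref{thm:exp}).
\end{itemize}
For the first result we split the waves into finely interlaced classes that hardly mix at the nodes, and remove one class at a time from the whole network. This is in the spirit of the Rokhlin lemma of ergodic theory. In the second result, the relation between searching and pathwidth is classical \cite{KP,BRST}. What has to be shown is that destructive interference cannot replace a missing device. We deduce this from the irreducibility of a secular determinant, a tool that was developed for spectral problems on compact metric graphs by Kurasov and Sarnak (see \cite{Ku}) and by Alon \cite{Al}.

Section~\ref{sec:model} introduces the observer. Rapid switching is treated in Section~\ref{sec:fast}, slow relocation in Section~\ref{sec:slow}, and exponential synchronization in Section~\ref{sec:exp}.

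\section{Model equations and observer system}\label{sec:model}
Let $G=(\V,\E)$ be a finite connected graph whose edges are identified with intervals $[0,\ell^e]$, and let $\lmin$ and $\lmax$ be the extreme edge lengths. The nodes of degree one form the boundary $\V_\partial$. We assume that all other nodes, the \emph{inner nodes}, have degree $d(\nu)\ge3$. This is no restriction, because the coupling below is transparent at nodes of degree two. An edge is an \emph{inner edge} if both its ends are inner nodes, and a \emph{boundary edge} otherwise. We assume that the set $\Ei$ of inner edges is not empty and put $L=\sum_{e\in\Ei}\ell^e$.

As in \cite{GK}, the \textbf{original system} is
\begin{align}
&\partial_tR^e_\pm\pm c\,\partial_xR^e_\pm=\mp\lambda(R^e_+-R^e_-),&&e\in\E,\label{eq:pde}\\
&R^e\out(t,\nu)=-R^e\In(t,\nu)+\tfrac{2}{d(\nu)}\sum_{g\in\E(\nu)}R^g\In(t,\nu),&&\nu\in\V\setminus\V_\partial,\ e\in\E(\nu),\label{eq:cc}
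\end{align}
with $R\out$ prescribed on $\V_\partial$. Here $\lambda\ge0$ is the friction parameter, $\E(\nu)$ is the set of edge ends at $\nu$, and $R\out$ and $R\In$ are the components that leave and approach $\nu$. From now on we measure lengths by travel times, so that $c=1$.

A \emph{placement} is a finite set of interior points of edges. A \emph{schedule} is a piecewise constant family of placements $M(t)$, $t\ge0$, with finitely many changes in bounded time intervals. It \emph{uses $k$ devices} if $\#M(t)\le k$ for all $t$. The \textbf{observer} $S$ solves \eqref{eq:pde}--\eqref{eq:cc} with the same boundary data as $R$ and arbitrary initial data. At $x\in M(t)$ the edge is cut and the measured values are inserted, that is, $S_\pm(t,x\pm0)=R_\pm(t,x)$. For constant $M$ this is the observer of \cite[Remark 3.3]{GK}. The \textbf{difference} $\delta=R-S$ solves \eqref{eq:pde}--\eqref{eq:cc} together with
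\begin{equation}\label{eq:bc}
\delta\out(t,\nu)=0\quad(\nu\in\V_\partial),\qquad \delta_\pm(t,x\pm0)=0\quad(x\in M(t)).
\end{equation}
We take initial data in $L^2$ and write $\|\cdot\|$ for the $L^2$-norm on $G$. Solutions are given by the method of characteristics for $\lambda=0$ and by Duhamel's formula for $\lambda>0$. Since the coupling \eqref{eq:cc} is orthogonal, they satisfy
\begin{equation}\label{eq:energy}
\|\delta(T)\|^2+\int_0^T\Big(2\lambda\|(\delta_+-\delta_-)(t)\|^2+\sum_{x\in M(t)}|\delta\In(t,x)|^2\Big)dt\le\|\delta(0)\|^2,
\end{equation}
where $\delta\In(t,x)=(\delta_+(t,x-0),\delta_-(t,x+0))$.

For $\lambda=0$ we use the following description. A \emph{bond} $b$ is an inner edge with a direction. We write $\ell^b$ for its length, $\bar b$ for the reversed bond, and $b\to\nu$ if $b$ ends at $\nu$. The \emph{ray} $(b,s)$ is the characteristic that enters $b$ at time $s$. It is \emph{alive} during $(s,s+\ell^b)$, and it is \emph{intercepted} if it is at a point of $M(t)$ at some time $t\ge0$. Sets of rays are measured by Lebesgue measure in $s$, summed over the bonds. Let $a_b(s)$ be the value of $\delta$ with which the ray starts, which for $-\ell^b<s<0$ is given by the initial data. Let $\chi_b(s)$ be $0$ if the ray is intercepted and $1$ otherwise. Then
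\begin{equation}\label{eq:rec}
a_b(t)=\sum_{b'}U_{bb'}\,\chi_{b'}(t-\ell^{b'})\,a_{b'}(t-\ell^{b'}).
\end{equation}
Here $U_{bb'}=0$ unless $b'$ ends at the node $\nu$ where $b$ starts, and in that case
\[
U_{bb'}=\begin{cases}p_\nu:=2/d(\nu)&\text{if }b\ne\bar b',\\ r_\nu:=p_\nu-1\in(-1,0)&\text{if }b=\bar b'.\end{cases}
\]
Equation \eqref{eq:rec} holds for $t>\lmax$, since by then no wave reaches an inner node through a boundary edge. It holds for all $t>0$ if $\delta(0)$ vanishes on the boundary edges.

We will also read \eqref{eq:rec} pointwise, for data that are nonzero on finitely many rays. We call the nonzero values \emph{pulses} and the result a \emph{pulse solution}. It has finitely many pulses in bounded time intervals. Let $\Gamma\subset\R$ be the group generated by the lengths of the inner edges. Pulses whose starting times lie in different cosets of $\Gamma$ evolve independently.

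\section{Finite-time synchronization by rapid switching}\label{sec:fast}
Throughout this section $\lambda=0$.

\subsection{Interception of rays}
The first lemma identifies a set of rays that it suffices to intercept.

\begin{lem}\label{lem:cut}
Let $\Q$ be a finite union of intervals with $(t_1,\infty)\subset\Q\subset(\lmax,\infty)$. Suppose that almost every ray $(b,s)$ with $s\notin\Q$ and $s+\ell^b\in\Q$ is intercepted. Then $\delta(t)=0$ for $t\ge t_1+\lmax$.
\end{lem}

\begin{proof}
Almost every ray that arrives at a time in $\Q$ is intercepted or has started at a time in $\Q$. By induction in time steps of length $\lmin$, all waves arriving at or leaving an inner node vanish at almost every time in $\Q$. Thus no node emits anything after $t_1$.
\end{proof}

A small set of rays can be removed directly.

\begin{lem}\label{lem:rest}
Let $0<\varepsilon<\lmin/2$ and $\tau\ge\varepsilon$. Consider a finite union of intervals of rays that are alive at time $\tau$ and have total measure at most $\varepsilon$. Then one device can intercept almost all of them during $(\tau-\varepsilon,\tau+\varepsilon)$.
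\end{lem}

\begin{proof}
Each of these rays is alive throughout $(\tau-\varepsilon,\tau)$ or throughout $(\tau,\tau+\varepsilon)$. Split the set accordingly into disjoint intervals $\{b\}\times(s,s+\eta)$, and assign to them disjoint subintervals $(t,t+\eta)$ of the respective window. During $(t,t+\eta)$ put the device on $b$ at the distance $t-s\in(0,\ell^b)$ from its start.
\end{proof}

This uses only one of the two measured components. To reach the optimal time, a device has to intercept useful rays in both directions at once. We arrange this by colouring the time axis like a vernier scale.

Let $m\ge2$ be an integer and $0<w\le m^{-4}$. Divide $\R$ into cells $[jw,(j+1)w)$, $j\in\Z$, and colour them with $0,\dots,m-1$ as follows. The even cell $j=2u$ has colour $u\bmod m$. The odd cell $j=2u+1$ has colour $u\bmod(m+1)$ if this remainder is less than $m$, and colour $u\bmod m$ otherwise. Let $\kappa(s)$ be the colour of the cell containing $s$, which we also call the colour of the ray $(b,s)$.

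The function $\kappa$ has period $Nw$ with $N=2m(m+1)$. By the Chinese remainder theorem, each colour occurs on $N/m$ cells per period. Hence, for every bounded interval $I$,
\begin{equation}\label{eq:density}
|\{s\in I:\kappa(s)=r\}|=|I|/m+O(m^{-2}).
\end{equation}
Here and below, implied constants depend only on $G$ and the fixed numbers $T$ and $k$.

\begin{lem}\label{lem:pair}
Let $T>0$, $\tau\ge0$, let $r$ be a colour and let $(\alpha,\beta)$ be a segment of an inner edge. Let $J\subset(\tau,\tau+T/m)$ be an interval of length $(\beta-\alpha)/m$. Then one device can intercept during $J$ all rays of colour $r$ that are in the segment at time $\tau$, except for a finite union of intervals of measure $O(m^{-2})$.
\end{lem}

\begin{proof}
Let the edge have length $\ell$ and be parametrized along the bond $b$. The rays in the segment at time $\tau$ are $(b,s)$ with $s\in I=(\tau-\beta,\tau-\alpha)$ and $(\bar b,s')$ with $s'\in I'=(\tau-\ell+\alpha,\tau-\ell+\beta)$. Let $(t_*,t_*+\eta)$ be the first half of $J$, so that $\eta=(\beta-\alpha)/(2m)$. Choose integers $u\equiv r\pmod m$ and $u'\equiv r\pmod{m+1}$ with
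\[
s_0:=2uw=t_*-\alpha+O(mw),\qquad s_0':=(2u'+1)w=t_*-\ell+\alpha+O(mw).
\]
For $n\in\Z$ put $s_n=s_0-2mnw$ and $s_n'=s_0'+2(m+1)nw$. Then $[s_n,s_n+w)$ is an even cell and $[s_n',s_n'+w)$ is an odd cell, both of colour $r$. For $0\le\sigma<w$, the characteristics $(b,s_n+\sigma)$ and $(\bar b,s_n'+\sigma)$ cross at the point $x_n$ at time $t_n+\sigma$, where
\[
x_n=\tfrac12(\ell+s_n'-s_n)=x_0+(2m+1)nw,\qquad t_n=\tfrac12(\ell+s_n+s_n')=t_0+nw .
\]
We have $x_0=\alpha+O(mw)$, $t_0=t_*+O(mw)$ and $t_*-\tau=O(1/m)$. Therefore there is a constant $C$ such that, whenever $Cm^{-2}\le nw\le\eta-Cm^{-2}$, the two cells lie in $I$ and $I'$, the point $x_n$ lies in $(\alpha,\beta)$, and $[t_n,t_{n+1})\subset(t_*,t_*+\eta)$. For these $n$ we put the device at $x_n$ during $[t_n,t_{n+1})$. It intercepts rays of the required kind of measure $2\eta-O(m^{-2})$.

In the second half of $J$ we do the same with $b$ and $\bar b$ exchanged. The rays counted in the two halves are different, because on each bond their cells have different parity. Together they have measure $2(\beta-\alpha)/m-O(m^{-2})$, and the claim follows from \eqref{eq:density}.
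\end{proof}

\subsection{Synchronization in finite time}

\begin{thm}\label{thm:fast}
Let $\lambda=0$, $k\ge1$ and $T>L/k$. There is a schedule that uses $k$ devices, with $M(t)=\emptyset$ for $t\notin[\lmax,\lmax+T]$, such that for all initial data
\[
\delta(t)=0\qquad\text{for }t\ge T+2\lmax .
\]
\end{thm}

\begin{proof}
Let $m$ be large, in particular $T/m<\lmin$. By Dirichlet's theorem on simultaneous approximation, there are arbitrarily large integers $q$ with $\dist(q\ell^e,\Z)\le1/(Nm^2)$ for all $e\in\Ei$. Taking $w=1/(qN)$, we may assume that $w\le m^{-4}$ and
\begin{equation}\label{eq:dirichlet}
\dist(\ell^e,Nw\Z)\le w/m^2\qquad(e\in\Ei).
\end{equation}
Put $\varepsilon=(T-L/k)/(2m)$ and $\tau_r=\lmax+rT/m+\varepsilon$ for $r=0,\dots,m-1$. Then $[\lmax,\lmax+T]$ splits into $m$ slots. Slot $r$ consists of the window $(\tau_r-\varepsilon,\tau_r+\varepsilon)$, followed by a main part of length $L/(km)$.

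We will apply Lemma~\ref{lem:cut} with
\[
\Q=\{t\in\R:\ t>\tau_{\kappa(t)}\},\qquad t_1=\tau_{m-1}.
\]
Consider a ray with $s\notin\Q$ and $s+\ell^b\in\Q$, where we disregard the finitely many values $s=\tau_r$. If $\kappa(s)=\kappa(s+\ell^b)=r$, the ray has colour $r$ and is alive at $\tau_r$. If $\kappa(s)\ne\kappa(s+\ell^b)$, we call it defective. A defective ray satisfies $\tau_0-\ell^b<s<\tau_{m-1}$, so it is alive at some $\tau_r$ because $T/m<\lmin$. By \eqref{eq:dirichlet} it also satisfies $\dist(s,w\Z)\le w/m^2$. Hence the defective rays have total measure $O(m^{-2})$.

It therefore suffices to intercept, in slot $r$, almost all rays that are alive at $\tau_r$ and either have colour $r$ or are defective. Divide every inner edge into $k$ equal segments and give one to each device. In the main part of the slot, each device treats its segments one after the other by Lemma~\ref{lem:pair} with $\tau=\tau_r$. This takes exactly the time $L/(km)$. The rays that are missed, together with the defective rays alive at $\tau_r$, form a finite union of intervals of measure $O(m^{-2})$. For large $m$ this is less than $\varepsilon$, so they can be intercepted during the window by Lemma~\ref{lem:rest}.
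\end{proof}

\begin{remark}
The schedule depends on the exact edge lengths and visits many positions. If it is repeated with period $T'=T+2\lmax$ for a system with friction, Duhamel's formula and \eqref{eq:energy} give $\|\delta(nT')\|\le(2\lambda T')^n\|\delta(0)\|$. Thus the decay rate tends to infinity as $\lambda\to0$.
\end{remark}

\subsection{Optimality of the measuring time}
Following the terminology of \cite{DP} for graphs with leads, we call an inner node \emph{balanced} if exactly half of its edge ends belong to inner edges. A node of odd degree is never balanced. The next proof is a dimension count over F{\o}lner sets of $\Gamma$.

\begin{thm}\label{thm:lower}
Let $\lambda=0$ and assume that no node is balanced. If a schedule satisfies $\delta(T_1)=0$ for some $T_1>0$ and all initial data, then
\[
\int_0^{T_1}\#M(t)\,dt\ge L .
\]
In particular, the threshold $L/k$ in Theorem~\ref{thm:fast} cannot be lowered for such networks.
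\end{thm}

\begin{proof}
Let $A$ be the set of rays alive at time $0$, and $B$ the set of rays intercepted during $[0,T_1]$. Both are finite unions of intervals, $|A|=2L$, and $|B|\le2\int_0^{T_1}\#M(t)\,dt$. Suppose that $|B|<|A|$.

Consider initial data $f$ on $A$, extended by zero to the boundary edges, and the \emph{free} solution, for which $M=\emptyset$. Let $\Gamma_0$ be the finite set of numbers $\sum n_e\ell^e\le T_1+\lmax$ with integers $n_e\ge0$. For $s\le T_1$, the value $a_b(s)$ is a linear combination of the values $f(b',s-\gamma)$, $\gamma\in\Gamma_0$, with coefficients that are piecewise constant in $s$.

Since $\Gamma$ is a finitely generated free abelian group, a large box $F\subset\Gamma$ satisfies $\#(F+\Gamma_0)\,|B|<\#F\,|A|$. This inequality says that
\[
\int_\R\#\{(b,s)\in B:s\in\theta+F+\Gamma_0\}\,d\theta<\int_\R\#\{(b,s)\in A:s\in\theta+F\}\,d\theta .
\]
Hence the first integrand is smaller than the second on an open interval $\Theta$. For $\theta\in\Theta$, place unknown pulses on the rays of $A$ with $s\in\theta+F$. The requirement that their free pulse solution vanishes on $B$ is a homogeneous linear system with fewer equations than unknowns. After shrinking $\Theta$, this system does not depend on $\theta$, and the sets $\Theta+\gamma$, $\gamma\in F$, are disjoint. Using the same nontrivial solution for all $\theta\in\Theta$ gives a step function $f\ne0$ whose free solution vanishes on $B$.

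For these data the devices change nothing on the inner edges up to time $T_1$. So the free solution vanishes there at time $T_1$. However, the block of $U$ at a node with $n$ ends of inner edges is $p_\nu\mathbf 1\mathbf 1^\top-I_n$. Its eigenvalues belong to $\{-1,\,2n/d(\nu)-1\}$, so $U$ is invertible. Solving \eqref{eq:rec} backwards yields $f=0$, a contradiction.
\end{proof}

\section{Finite-time synchronization by slow relocation}\label{sec:slow}
In this section $\lambda=0$, the graph $G$ has neither loops nor multiple edges, and the lengths $\ell^e$, $e\in\Ei$, are linearly independent over $\mathbb Q$.

A \emph{plan} is a sequence of placements $M_1,\dots,M_n$ in which each placement arises from the previous one by adding or removing at most one point. In stage $i$ the placement $M_i$ is kept for a waiting time $\tau_i$. The plan is \emph{reliable} if there is $\tau>0$ such that $\delta(\tau_1+\dots+\tau_n)=0$ for all initial data and all $\tau_1,\dots,\tau_n\ge\tau$. Thus success must not depend on precise timing.

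Let $\Lambda$ be the line graph of the inner edges. Its vertex set is $\Ei$, and two edges are adjacent if they share a node. For a given placement, an inner edge is \emph{occupied} if it contains a measurement point and \emph{free} otherwise. A \emph{cluster} is a connected component of the subgraph of $\Lambda$ induced by the free edges. Different clusters have no common node, and every inner edge that meets a cluster without belonging to it is occupied.

Given a plan, let $X_0=\Ei$ and let $X_i$ be the union of those clusters of $M_i$ that contain an edge of $X_{i-1}$. The plan is \emph{winning} if $X_n=\emptyset$. This is the node search game on $\Lambda$, in which $X_i$ is the set of possible positions of an invisible, arbitrarily fast fugitive. We use the following classical theorem, see \cite{KP,BRST}:
\begin{equation}\label{eq:search}
\min_{\text{winning plans}}\ \max_i\ \#\{\text{inner edges occupied in }M_i\}=\pw(\Lambda)+1 .
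\end{equation}

\subsection{The determinant of a cluster}
Introduce variables $z=(z_e)_{e\in\Ei}$, and write $z_b=z_e$ if $b$ is a bond of $e$. For a cluster $K$, let $U_K$ be the restriction of $U$ to the bonds of $K$, let $Z=\operatorname{diag}(z_b)$, and put $D=\det(I-U_KZ)$.

\begin{lem}\label{lem:det}
Let $K$ have at least two edges. Then $D$ is irreducible in $\C[z]$. Over the fraction field $\F$ of $\C[z]/(D)$, the kernel of $I-U_KZ$ is spanned by one vector $\xi$. The left kernel is spanned by $\eta$, where $\eta_b=z_b\xi_{\bar b}$, and $\adj(I-U_KZ)$ is a nonzero multiple of $\xi\eta^\top$. Moreover, the following hold in $\F$.
\begin{enumerate}
\item[(i)] $\xi_b\ne0$ for all bonds $b$ of $K$.
\item[(ii)] $\pi_\nu:=\sum_{b\to\nu}z_b\xi_b\ne0$ for all nodes $\nu$ of $K$, the sum being over bonds of $K$.
\item[(iii)] If both ends of $b$ meet further edges of $K$, then $\xi_{\bar b}/\xi_b$ is not a constant multiple of a Laurent monomial in $z$.
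\end{enumerate}
\end{lem}

\begin{proof}
We have $D(0)=1$, and $D$ has degree at most two in each variable. If all variables are set to zero except that of an edge $e=\mu\nu$ of $K$, then $D$ becomes $1-r_\mu r_\nu z_e^2$. If the variables of two adjacent edges $e=\mu\nu$ and $f=\nu\omega$ are kept, then $\mu\neq\omega$ and $D$ becomes
\begin{equation}\label{eq:two}
(1-r_\mu r_\nu z_e^2)(1-r_\nu r_\omega z_f^2)-p_\nu^2r_\mu r_\omega z_e^2z_f^2 .
\end{equation}
This has the form $P(z_f)-z_e^2Q(z_f)$, where $P=1-r_\nu r_\omega z_f^2$ has two simple zeros, at which $Q$ does not vanish. By Eisenstein's criterion \eqref{eq:two} is irreducible. Consequently, in a factorization $D=D_1D_2$, one factor has degree two in both $z_e$ and $z_f$, and the other contains neither variable. Since $K$ is connected, it is the same factor for all adjacent pairs. So the other factor is constant, and $D$ is irreducible.

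The $b$-th diagonal entry of $\adj(I-U_KZ)$ has constant term $1$ and degree at most one in $z_b$. It is therefore not divisible by $D$. Thus $I-U_KZ$ has corank one over $\F$, and (i) holds. The identity $U_{b'b}=U_{\bar b\,\bar b'}$ shows that $\eta^\top U_KZ=\eta^\top$. This gives the left kernel and the form of the adjugate.

Suppose that $\pi_\nu=0$. Let $U'$ arise from $U_K$ by replacing $(p_\nu,r_\nu)$ with $(0,-1)$. Then $U'Z\xi=U_KZ\xi=\xi$, so $D$ divides $D'=\det(I-U'Z)$. Comparing degrees and constant terms gives $D'=D$. But if only the variable of an edge $e=\mu\nu$ of $K$ is kept, $D'$ becomes $1+r_\mu z_e^2\ne1-r_\mu r_\nu z_e^2$. This proves (ii).

For (iii), let $b$ run along the edge $g$ from $\mu$ to $\nu$, and let $e$ and $f$ be further edges of $K$ at $\mu$ and $\nu$, respectively. We take for $\xi$ the $b$-th column of the adjugate. This is a polynomial vector with $\xi=U_KZ\xi$ on $\{D=0\}$. Let $\zeta$ be the point with $z_g=(r_\mu r_\nu)^{-1/2}$ and all other coordinates zero. Then $D(\zeta)=0$ and $\partial_{z_g}D(\zeta)\ne0$, so the variables other than $z_g$ are local coordinates on $\{D=0\}$ near $\zeta$. Also $\xi_b(\zeta)=1$ and $\xi_{\bar b}(\zeta)=r_\nu\zeta_g\ne0$. Thus $\xi_{\bar b}/\xi_b$ is holomorphic and nonzero near $\zeta$. If it is a multiple of a Laurent monomial on $\{D=0\}$, it must therefore equal $\alpha z_g^j$ with $\alpha\ne0$ and $j\in\Z$.

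Consider the curve in $\{D=0\}$ through $\zeta$ on which all variables except $z_e$ and $z_g$ vanish. By \eqref{eq:two}, $z_g$ is not constant on it. Since $e$ does not meet $\nu$, the kernel equation gives $\xi_{\bar b}=r_\nu z_g\xi_b$ there, so $j=1$. On the corresponding curve for $f$ we get $\xi_b=r_\mu z_g\xi_{\bar b}$, so $j=-1$. This is a contradiction.
\end{proof}

\subsection{Persistence of pulses}
Fix a placement and keep it for all times after some starting time. A pulse solution is \emph{persistent on a cluster $K$} if it has infinitely many pulses on $K$. The pulse solutions that are not persistent on $K$ form a vector space. We call a pulse solution \emph{coherent} if the starting times of all its rays lie in one coset of $\Gamma$.

\begin{lem}\label{lem:pulse}
Let $K$ be a cluster.
\begin{enumerate}
\item[(a)] If a coherent pulse solution is persistent on $K$, then every node of $K$ emits infinitely many pulses into each of its inner edges.
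\item[(b)] A single pulse that is about to reach a node of $K$, with no measurement point in between, generates a solution that is persistent on $K$.
\end{enumerate}
Let in addition $x$ be an interior point of an edge $g\in K$ both of whose ends meet further edges of $K$.
\begin{enumerate}
\item[(c)] For a coherent solution that is persistent on $K$, let $y(t)\in\R^2$ be the values of the pulses that pass $x$ at time $t$ in the two directions. Then no proper subspace of $\R^2$ contains $y(t)$ for all large $t$.
\item[(d)] Every nonzero pair $y\in\R^2$ of pulses that leave $x$ simultaneously in the two directions generates a solution that is persistent on $K$.
\end{enumerate}
\end{lem}

\begin{proof}
If $K$ is a single edge, then eventually each pulse on $K$ is simply reflected with the factors $r_\nu\ne0$ and transmitted with the factors $p_\nu\neq0$. In this case (a) and (b) are clear, and (c) and (d) are void. So let $K$ have at least two edges.

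For a coherent solution with coset $\theta+\Gamma$, form the series
\[
\hat a_b=\sum_{n\in\Z^{\Ei}}a_b\Big(\theta+\sum_en_e\ell^e\Big)z^n
\]
over the rays that start after the starting time. By rational independence, every such pulse corresponds to exactly one term, and $\hat a_b$ is a formal power series times a Laurent monomial. Rays that start on an occupied edge are intercepted. Hence \eqref{eq:rec} gives $(I-U_KZ)\hat a=f$ on the bonds of $K$, where the vector $f$ of Laurent polynomials records the first scattering of the initial pulses. It follows that $D\hat a=\adj(I-U_KZ)f$. By Lemma~\ref{lem:det}, for every vector $\rho$ of Laurent polynomials,
\begin{equation}\label{eq:criterion}
\rho^\top\hat a\text{ has finitely many terms}\iff(\rho^\top\xi)(\eta^\top f)=0\text{ in }\F .
\end{equation}
In particular, the solution is persistent on $K$ if and only if $\eta^\top f\ne0$.

(a) For bonds of $K$, use \eqref{eq:criterion} and (i). On any other bond starting at a node $\nu$ of $K$, the series equals $p_\nu\sum_{b\to\nu}z_b\hat a_b$, summed over bonds of $K$, up to finitely many terms. So (ii) applies.

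(b) Up to a nonzero constant and a monomial, $\eta^\top f$ equals $\eta_b$ if the pulse arrives along a bond $b$ of $K$, because $\eta^\top U_KZ=\eta^\top$. It equals $\sum_{b\to\nu}\eta_{\bar b}=\pi_\nu$ if the pulse arrives at $\nu$ along another edge. Both are nonzero.

(c) Let $b$ be a bond of $g$, and let $x$ also denote the distance from its start. Then $y(t)=(a_b(t-x),a_{\bar b}(t-\ell^g+x))$. Suppose that $\varphi_1y_1(t)+\varphi_2y_2(t)=0$ for large $t$, with $\varphi\ne0$. By (a), both $\varphi_1$ and $\varphi_2$ are nonzero, and $y_1(t)y_2(t)\ne0$ for some $t$. Coherence gives $\ell^g-2x\in\Gamma$. Hence $\varphi_1\hat a_b+\varphi_2z^n\hat a_{\bar b}$ has finitely many terms for some $n$, contrary to \eqref{eq:criterion} and (iii).

(d) If $y_1y_2=0$ or $\ell^g-2x\notin\Gamma$, the claim follows from (b). Otherwise the solution is coherent, and $\eta^\top f$ is a monomial times $y_1\eta_b+y_2z^n\eta_{\bar b}$ for some $n$. This is nonzero by (iii).
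\end{proof}

\subsection{The minimal number of devices}

\begin{thm}\label{thm:slow}
Let $\lambda=0$, let $G$ be a simple graph, and let the lengths of the inner edges be rationally independent. Then a plan is reliable if and only if it is winning. In particular, the minimal number of devices in a reliable plan is $\pw(\Lambda)+1$.
\end{thm}

\begin{proof}
\emph{Winning plans are reliable.} Let all $\tau_i\ge2\lmax$. We show by induction that an inner node which lies on no edge of $X_i$ emits nothing during the last $\lmax$ time units of stage $i$. If $X_n=\emptyset$, this gives $\delta=0$ at the end of stage $n$.

The assertion is clear for a node without free edges. Otherwise the node belongs to a cluster $K$ of $M_i$ that is disjoint from $X_{i-1}$, which forces $i>1$. Let $K^*\supset K$ be the cluster of the smaller of the placements $M_{i-1}$ and $M_i$. No node of $K^*$ lies on an edge of $X_{i-1}$. Indeed, if $M_i\subset M_{i-1}$, such an edge would belong to $K$, and if $M_{i-1}\subset M_i$, we would have $K\subset K^*\subset X_{i-1}$. By induction, $\delta$ vanishes on $K^*$ when stage $i$ begins. Every other inner edge that meets $K^*$ contains a point of $M_{i-1}\cap M_i$. Hence no wave reaches a node of $K^*$ during stage $i$.

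\emph{Reliable plans are winning.} Suppose that $X_n\ne\emptyset$, and let $\tau>0$ be given. Going backwards, we find clusters $K_i$ of $M_i$ such that $K_i$ and $K_{i+1}$ share an edge. Then one of these two contains the other. We start at time $0$ with a single pulse inside an edge of $K_1$. The resulting pulse solution is coherent for all waiting times.

We construct $\tau_1,\dots,\tau_{i-1}\ge\tau$ such that this solution is persistent on $K_i$ if $M_i$ is kept forever, and such that no pulse is at an old or new measurement point at a switching time. For $i=1$ this is Lemma~\ref{lem:pulse}(b). Assume that it has been done for $i$, and call the solution $u$. Let $u^t$ be the solution obtained by switching to $M_{i+1}$ at time $t$. We need arbitrarily large admissible $t$ for which $u^t$ is persistent on $K_{i+1}$. The condition on measurement points excludes only a discrete set of times.

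If $K_{i+1}=K_i$, then every other inner edge that meets $K_i$ contains a point of $M_i\cap M_{i+1}$. Hence $u^t=u$ on $K_i$ for all large $t$, and we are done.

Otherwise let $K$ be the larger and $K'$ the smaller of the two clusters. The two placements differ in a point $x$ on an edge $g\in K$ that contains no other measurement point, and $K'$ is a component of $K\setminus\{g\}$. Write $g=\mu\nu$, where $\mu$ is a node of $K'$. Let $y(t)\in\R^2$ be the pair of pulses of $u$ that arrive at $x$ at time $t$. For small $\varepsilon>0$, the solutions $u^{t-\varepsilon}$ and $u^{t+\varepsilon}$ differ only in whether this pair passes $x$. After time $t+\varepsilon$ their difference is therefore, up to sign, the solution $v^t$ for the placement $M_{i+1}$ generated by the pair $y(t)$ leaving $x$. If $v^t$ is persistent on $K_{i+1}$, then so is one of $u^{t\pm\varepsilon}$. It remains to find arbitrarily large $t$ with this property.

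Suppose first that $x$ is removed, so that $K_i=K'$ and $K_{i+1}=K$. By Lemma~\ref{lem:pulse}(a) at the node $\mu$, there are arbitrarily large $t$ with $y(t)\ne0$. If $\nu$ meets a further edge of $K$, then $v^t$ is persistent on $K$ by (d). If not, all inner edges at $\nu$ are occupied in $M_i$, so $\nu$ eventually emits nothing in $u$. Then $y(t)$ is a single pulse, and (b) applies.

Suppose now that $x$ is added, so that $K_i=K$ and $K_{i+1}=K'$. The pairs leaving $x$ whose solution is not persistent on $K'$ form a subspace $Y\subset\R^2$, which does not depend on $t$. By (b), it does not contain a single pulse heading for $\mu$. If $\nu$ meets a further edge of $K$, then (c) gives $y(t)\notin Y$ for arbitrarily large $t$. If not, all inner edges at $\nu$ are occupied in $M_{i+1}$. Then $Y$ consists exactly of the pairs whose component heading for $\mu$ is zero, and (a) gives the same conclusion. This completes the induction.

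Finally take $\tau_n=\tau$ and keep $M_n$ afterwards. The pulse solution is nonzero at some time $T_1>\tau_1+\dots+\tau_n$. Up to time $T_1$ it has finitely many pulses, and a small shift of the initial pulse does not change which of them are intercepted. Replacing the initial pulse by the indicator function of a short interval therefore gives an $L^2$-solution with $\delta(T_1)\ne0$. Hence $\delta(\tau_1+\dots+\tau_n)\neq0$. As $\tau$ was arbitrary, the plan is not reliable. The last assertion follows from \eqref{eq:search}.
\end{proof}

\begin{example}
Under the assumptions of Theorem~\ref{thm:slow}, the case $n=1$ shows that fixed devices give finite-time synchronization only if every inner edge is occupied. For a ring of $N_0\ge3$ junctions with one boundary edge each, $\Lambda$ is a cycle and has pathwidth two. So one needs $N_0$ fixed devices, three slowly relocated devices, or one rapidly switched device. On a tree with $N_0$ inner nodes and maximal degree $\Delta$, one needs $N_0-1$ fixed devices but at most $\Delta\log_2N_0$ slowly relocated ones. To see this, occupy the inner edges at a centroid of the tree of inner nodes and treat the branches recursively, one after the other.
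\end{example}

\begin{remark}
By \cite[Theorem 2.6]{HW}, the number $\pw(\Lambda)+1$ can be read off from the network as
\[
\min\ \max_j\ \#\{\nu_p\nu_q\in\Ei:\ p\le j\le q\},
\]
where the minimum is over all orderings $\nu_1,\nu_2,\dots$ of the inner nodes. The first half of the proof above does not use rational independence, so this many devices suffice for all edge lengths. The lower bound makes no statement about rationally dependent lengths, or about long but precisely tuned waiting times.
\end{remark}

\section{Exponential synchronization for the system with linear friction}\label{sec:exp}
We now allow $\lambda\ge0$ and return to the general networks of Section~\ref{sec:model}. We use \cite[Theorem 3.2 and Remark 3.3]{GK}, whose proof gives the following. If $\lambda=0$ and $M$ is a constant placement that meets every cycle, then
\begin{equation}\label{eq:GK}
\|\delta(t)\|^2\le C_0e^{-\mu_0t}\|\delta(0)\|^2,
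\end{equation}
with $C_0,\mu_0>0$ independent of the data. The next lemma explains why these points need not be observed simultaneously.

\begin{lem}\label{lem:memory}
Let $u$ be a solution of the difference system with $\lambda=0$ and $M=\emptyset$, and let $x$ be an interior point of an inner edge. For $s\ge2\lmax$ and $T>s+2L$ there is a constant $C$, independent of $u$, such that
\[
\|u(\cdot,x)\|_{L^2(s,T)}\le C\|u(\cdot,x)\|_{L^2(s,s+2L)} .
\]
\end{lem}

\begin{proof}
Let $z_e$ act on functions of time as the delay by $\ell^e$. Then \eqref{eq:rec} reads $(I-UZ)a=0$ for $t>\lmax$. Applying the adjugate gives $\det(I-UZ)\,a_b=0$ for $t>\lmax+2L$ and all $b$. The determinant has constant term $1$ and degree at most two in each $z_e$. Thus $y=u(\cdot,x)$ satisfies a finite recursion $y(t)=\sum_jc_jy(t-\gamma_j)$ for $t>2\lmax+2L$, with $\lmin\le\gamma_j\le2L$. Applying it finitely many times proves the estimate.
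\end{proof}

\begin{thm}\label{thm:exp}
Let $x_1,\dots,x_q$ be interior points of inner edges such that every cycle contains one of them. Consider a periodic schedule in which each $x_j$ is measured throughout some time interval of length $2L$; one device suffices for this. Then for every $\lambda_0\ge0$ there are $C_1,\mu>0$ such that
\[
\|\delta(t)\|^2\le C_1e^{-\mu t}\|\delta(0)\|^2\qquad\text{for all }t\ge0,\ \lambda\in[0,\lambda_0].
\]
\end{thm}

\begin{proof}
Choose $t_1$ and intervals $I_j\subset(2\lmax,t_1)$ of length $2L$ on which $x_j\in M(t)$. Let $T>t_1$ be a multiple of the period with $C_0e^{-\mu_0(T-t_1)}\le1/4$, where the constants belong to the placement $\{x_1,\dots,x_q\}$. Put $W=\|\delta(0)\|^2-\|\delta(T)\|^2$. Below, $C$ denotes constants that are independent of the data and of $\lambda\in[0,\lambda_0]$.

Let $u$ be the solution with $\lambda=0$, $M=\emptyset$ and $u(0)=\delta(0)$. Then $\delta-u$ solves the frictionless system with zero initial data, with the source $\mp\lambda(\delta_+-\delta_-)$, and with the jumps $-\delta\In(t,x)$ along the characteristics through $x\in M(t)$. By \eqref{eq:energy}, the squared $L^2$-norms of the source and of the jumps over $(0,T)$ are at most $\lambda_0W$ and $W$. Following the characteristics backwards expresses $\delta-u$ as a sum of boundedly many delayed jumps and line integrals of the source. Hence
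\[
\|(\delta-u)(T)\|^2+\sum_j\|\delta\In(\cdot,x_j)-u(\cdot,x_j)\|^2_{L^2(0,T)}\le CW .
\]
Together with \eqref{eq:energy}, this gives $\|u(\cdot,x_j)\|^2_{L^2(I_j)}\le CW$. Lemma~\ref{lem:memory} then yields $\|u(\cdot,x_j)\|^2_{L^2(t_1,T)}\le CW$.

Let $v$ be the frictionless solution on $(t_1,T)$ for the constant placement $\{x_1,\dots,x_q\}$ with $v(t_1)=u(t_1)$. By \eqref{eq:GK}, $\|v(T)\|^2\le\frac14\|\delta(0)\|^2$. On the network cut at the points $x_j$, the function $u-v$ has zero initial data and inflow $u(\cdot,x_j)$. The energy balance therefore gives $\|(u-v)(T)\|^2\le CW$. Altogether,
\[
\|\delta(T)\|^2\le\tfrac12\|\delta(0)\|^2+CW,\qquad\text{that is,}\qquad\|\delta(T)\|^2\le\frac{C+1/2}{C+1}\,\|\delta(0)\|^2 .
\]
Since the schedule is $T$-periodic and $\|\delta(t)\|$ is nonincreasing, the theorem follows by iteration.
\end{proof}

\begin{remark}
Every cycle has to be visited. Otherwise the constant circulation of \cite[Section 3.1]{GK} is a stationary solution of the difference system for $\lambda=0$.
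\end{remark}

\end{document}
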